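# Counting the Mistakes of Directed Drift

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Directed Drift learns an unknown vector in $\{-1,1\}^n$ from random points of its positive half-space, flipping one bit after each mistake. Fang and Venkatesh showed that it converges with probability one and that its expected number of mistakes lies between orders $e^{0.139n}$ and $(n/2)^n$. We give a short proof that yields the stronger bounds $2^{\lfloor n/2\rfloor+1}-1$ and $4^n-1$ for every $n$. The proof counts crossings between adjacent Hamming distances and computes no transition probability or equilibrium distribution. A separate refinement shows that the true growth rate is $2^{n-O(\sqrt n)}$. Their two theorems on batch learning are also given short proofs, with no loss in the constants.

## 1. The Learning Problem

Let $\mathbb B=\{-1,1\}$ and fix an unknown target $w^*\in\mathbb B^n$. A vertex $u\in\mathbb B^n$ is a *positive example* if $\langle w^*,u\rangle\ge0$. At each epoch a learner tests its hypothesis $w\in\mathbb B^n$ on a positive example $u$, drawn uniformly and independently of the past. It makes a *mistake* if $\langle w,u\rangle<0$, and only then does it change $w$. Write $M$ for the total number of mistakes, so that $\mathbf EM$ is the *expected mistake bound*. The learner *converges* if its hypothesis equals $w^*$ from some epoch on.

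Directed Drift is due to Venkatesh [10, 11]. The main theorem of Fang and Venkatesh [1, Theorem 1] states that it converges with probability one and that, from any initial hypothesis other than $w^*$,

$$\alpha e^{\beta n}+O(n)\;\le\;\mathbf EM\;\le\;2^{-n}n^n\bigl(1+O(n^{-1})\bigr),\tag{1}$$

where $\alpha=1.7718\ldots$ and $\beta=0.1392\ldots$. Two further theorems show that batches of order $n\log n$ examples reduce $\mathbf EM$ to $O(n)$ or $O(1)$. The proofs are omitted in [1]. They are described there as using the equilibrium distribution of a Markov chain, large deviations for multivariate random walks, and Poisson clumping. We have not been able to consult the journal version [2] or the text of [11], so our comparison of methods rests on that description. We know of no other proof.

Our argument uses two facts about a mistake. The offending example disagrees with the hypothesis in more than half of all coordinates, and also in more than half of the coordinates where the hypothesis is wrong. The first fact gives the lower bound and the second gives the upper bound.

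The tools are old. Tracking the distance to the target is the random walk viewpoint of [1], and it also underlies the satisfiability algorithms of Papadimitriou [8] and Schöning [9]. Balancing crossings is standard for birth and death chains, and the binomial coefficients below are those of the Ehrenfest urn (cf. Kac [5]). Kinzel and Urbanczik [7] discuss the general difficulty of on-line learning with binary weights. Table 1 sets our bounds beside the earlier ones.

| Algorithm | Fang and Venkatesh [1] | This paper |
|---|---|---|
| D | the bounds (1) | $2^{\lfloor n/2\rfloor+1}-1\le\mathbf EM\le4^n-1$ |
| D′ | $O(n)$ if $m\ge\frac12\pi n\log n$ | at most $(1+o(1))n$ if $m\ge c\pi n\log n$, $c>\frac14$ |
| D″ | $O(1)$ if $m\ge\pi n\log n$ | at most $2+o(1)$ if $m\ge\pi n\log n$ |

*Table 1: Expected mistake bounds. The batch size is $m$, and logarithms are natural.*

After multiplying coordinate $i$ by $w_i^*$ throughout, we may assume that $w^*=(1,\dots,1)$. The set of *wrong* coordinates of a hypothesis $w$ is then $W=\{i:w_i=-1\}$, and $|W|$ is its *distance* from the target. We write $S_k$ for a sum of $k$ independent fair signs.

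For each algorithm below, *$\mathbf EM<\infty$ implies convergence with probability one.* Indeed, any $w\ne w^*$ errs on a positive example: take $u_i=1$ on $W$ and let the other entries sum to $0$ or $-1$, as parity allows. Almost surely every positive example is tested infinitely often, so the hypothesis held after the last mistake must be $w^*$.

## 2. Learning On-Line

**Algorithm D** (*Directed Drift*). Start from any $w\in\mathbb B^n$ and repeat these steps.

**D1.** [Test.] Draw a positive example $u$. If $\langle w,u\rangle\ge0$, pass to the next epoch.

**D2.** [Flip.] Otherwise choose $j$ uniformly from $J=\{i:u_i\ne w_i\}$ and change the sign of $w_j$.

Each mistake moves the distance one step: down if $j\in W$, and up otherwise. Near the target few coordinates are wrong, so most steps lead away from it. The following theorem measures the resulting delay.

**Theorem 1** *For every $n\ge1$, Algorithm D converges with probability one. From any initial hypothesis other than $w^*$,*

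$$2^{\lfloor n/2\rfloor+1}-1\;\le\;\mathbf EM\;\le\;4^n-1 .$$

This implies (1), because $\frac12\log2=0.346\ldots>\beta$ and $4^n\le2^{-n}n^n$ for $n\ge8$.

*Proof.* Put $h=\lfloor n/2\rfloor+1$ and consider a mistake at distance $k$. Since $\langle w,u\rangle<0$, we have $h\le|J|\le n$. Since $2\sum_{i\in W}u_i=\langle w^*,u\rangle-\langle w,u\rangle>0$, we have $k/2<|J\cap W|\le k$. Given the past and the example, the probability of a step down therefore satisfies

$$\frac k{2n}\;\le\;\frac{|J\cap W|}{|J|}\;\le\;\frac kh.\tag{2}$$

Let $D_k$ and $U_k$ be the expected numbers of steps down and up from distance $k$ in the whole run, and let $N_k=D_k+U_k$. Thus $\mathbf EM=\sum_{k=1}^nN_k$. For now these quantities may be infinite.

*Upper bound.* Steps $k\to k+1$ and $k+1\to k$ alternate, and distance $0$ is never left. Hence $D_{k+1}\le U_k+1$ and $D_1\le1$. The left half of (2), summed over epochs, gives $N_1\le2nD_1\le2n$ and, for $1\le k<n$,

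$$(k+1)N_{k+1}\;\le\;2nD_{k+1}\;\le\;2n(U_k+1)\;\le\;(2n-k)N_k+2n .$$

If $N_k\le\binom{2n+1}k$, then, as $2n\le\binom{2n+1}k$, the right side is at most $(2n+1-k)\binom{2n+1}k=(k+1)\binom{2n+1}{k+1}$. By induction,

$$\mathbf EM\le\sum_{k=1}^n\binom{2n+1}k=4^n-1 .$$

In particular, the algorithm converges with probability one.

*Lower bound.* We now know that the distance ends at $0$. So every step $k\to k+1$ is later reversed, giving $D_{k+1}\ge U_k$. Also $D_1=1$, since the initial distance is positive. The right half of (2) gives $N_1\ge h$ and, for $1\le k<h$,

$$(k+1)N_{k+1}\;\ge\;hD_{k+1}\;\ge\;hU_k\;\ge\;(h-k)N_k .$$

By induction $N_k\ge\binom hk$, whence $\mathbf EM\ge\sum_{k=1}^h\binom hk=2^h-1$. ∎

This completes the proof of the main theorem. The distribution of the examples served only to ensure that no wrong hypothesis survives forever. Subject to that condition, the same bounds hold when an adversary chooses each positive example with knowledge of the past.

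For uniform examples, averaging the ratio in (2) determines the exact exponent. This supplement is not needed for any of the three theorems.

**Proposition** *From any initial hypothesis other than $w^*$, Algorithm D satisfies $2^{n-O(\sqrt n)}\le\mathbf EM\le2^{n+2}$.*

*Proof.* At a mistake at distance $k$, put $A=\sum_{i\in W}u_i$ and $B=\sum_{i\notin W}u_i$. These are distributed as independent copies of $S_k$ and $S_{n-k}$ conditioned on $-A\le B<A$. We have $D_k=p_kN_k$, where

$$p_k=\mathbf E\,\frac{|J\cap W|}{|J|}=\mathbf E\,\frac{k+A}{n+A-B}.$$

For $a\ge1$, the interval $[-a,a)$ contains $a$ integers of the same parity as $n-k$. They carry the $a$ largest point masses of $S_{n-k}$, some of which may be zero.

Given $A=a$, the values of $B$ cancel in pairs, except possibly $-a$, which has conditional probability at most $1/a$. So $\mathbf E(B\mid A)\ge-1$, and Jensen's inequality gives

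$$p_k\ge\mathbf E\,\frac{k+A}{n+1+A}\ge\frac k{n+1}.$$

The upper induction in Theorem 1, with $n+1$ in place of $2n$, now yields $N_k\le\binom{n+2}k$. Hence $\mathbf EM\le2^{n+2}$.

Next, $g(a)=\mathbf P(-a\le S_{n-k}<a)/a$ is nonincreasing, being the average of the $a$ largest masses. The law of $A$ is proportional to $g(a)\,a\,\mathbf P(S_k=a)$ on $a\ge1$. Reweighting a law by a nonincreasing function cannot raise its mean, so

$$\mathbf EA\le\frac{\mathbf ES_k^2}{\mathbf E|S_k|}\le\Bigl(\frac{\mathbf ES_k^4}{\mathbf ES_k^2}\Bigr)^{1/2}\le\sqrt{3k},$$

where the middle step is Hölder's inequality. As $A>B$, it follows that $p_k\le(k+2\sqrt k)/n$. For $n\ge32$ and $1\le k\le r=\lfloor n/2\rfloor$, we obtain

$$\frac{D_{k+1}}{D_k}\ge\frac{U_k}{D_k}=\frac{1-p_k}{p_k}\ge\frac{n-k}k\cdot\frac{1-2\sqrt k/(n-k)}{1+2/\sqrt k}\ge\frac{n-k}k\,e^{-6/\sqrt k},$$

using $1-x\ge e^{-2x}$ on $[0,\frac12]$ and $n-k\ge k$. Multiplying these inequalities and recalling that $D_1=1$ gives

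$$\mathbf EM\ge D_{r+1}\ge\binom{n-1}re^{-12\sqrt r}=2^{n-O(\sqrt n)}.\qquad∎$$

## 3. Learning in Batches

The batch algorithms of [1] respond to a mistake by drawing $m-1$ fresh examples within the same epoch. These and the offending example form a batch of size $m$. Let $b_i$ be the number of members of the batch that disagree with $w$ in coordinate $i$.

**Algorithm D′** (*Asynchronous updates*). In Algorithm D, replace D2 by

**D2′.** [Flip one bit.] Draw the batch and flip a coordinate with the largest $b_i$.

**Theorem 2** *Fix $c>\frac14$. If $m\ge c\pi n\log n$, then Algorithm D′ has $\mathbf EM\le(1+o(1))n$ as $n\to\infty$.*

**Algorithm D″** (*Synchronous updates*). In Algorithm D, replace D2 by

**D2″.** [Flip many bits.] Draw the batch and flip every coordinate with $b_i\ge m/2$.

Apart from ties, this update is the majority rule, or clipped Hebb rule, studied in [10] and by Golea and Marchand [3].

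**Theorem 3** *If $m\ge\pi n\log n$, then Algorithm D″ has $\mathbf EM\le2+o(1)$ as $n\to\infty$.*

Both proofs treat one coordinate at a time, so the dependence between coordinates plays no part. All error terms are uniform in $m$ and in the history of the run.

Let $\rho=\mathbf Eu_i$ for a uniform positive example. Pair off the positive examples that differ only in coordinate $i$. Those left over have $u_i=1$, and their other entries sum to $0$ or $-1$. There are $\binom{n-1}{\lfloor n/2\rfloor}$ of them among $2^{n-1}(1+O(n^{-1/2}))$ positive examples. By Stirling's formula, $\rho^2=\frac2{\pi n}(1+O(n^{-1/2}))$. With $\ell=m-1$ and any fixed $c>0$, it follows that

$$q:=e^{-\ell\rho^2/2}\le(1+o(1))\,n^{-c}\qquad\text{if }m\ge c\pi n\log n.\tag{3}$$

Condition on the history up to and including an offending example. Let $V_i$ be the sum of coordinate $i$ over the batch, and $X_i$ its sum over the $\ell$ fresh examples. Then $X_i$ is a sum of $\ell$ independent signs of mean $\rho$, and

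$$|V_i-X_i|=1,\qquad b_i=\tfrac12(m-w_iV_i).$$

*Proof of Theorem 2.* Hoeffding's inequality [4] states that a sum $X$ of $\ell$ independent variables in $[-1,1]$ satisfies $\mathbf P(X\le\mathbf EX-x)\le e^{-x^2/(2\ell)}$ for $x\ge0$. Thus $\mathbf P(X_j\le(1-\lambda)\ell\rho)\le q^{\lambda^2}$ for $\lambda\ge0$.

Choose $\varepsilon\in(0,1)$ with $c(2-2\varepsilon)^2>1$, and fix one wrong coordinate $i$. Outside an event of probability at most $\delta=q^{\varepsilon^2}+nq^{(2-2\varepsilon)^2}$, we have

$$X_i>(1-\varepsilon)\ell\rho\qquad\text{and}\qquad-X_j<(1-2\varepsilon)\ell\rho\quad\text{for all }j\notin W.$$

By (3), $\delta=o(1)$. For large $n$ the gap $\varepsilon\ell\rho$ exceeds $2$, so these inequalities give $b_i>b_j$ for all $j\notin W$, and a wrong coordinate is flipped.

Each mistake therefore lowers the distance by at least $1-2\delta$ in conditional expectation. The distance stays in $[0,n]$, so the expected number of mistakes in the first $T$ epochs is at most $n/(1-2\delta)$. Let $T\to\infty$. ∎

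*Proof of Theorem 3.* If every $X_i>1$, then every $V_i>0$ and the update produces $w^*$. Hoeffding's inequality would bound the probability of failure only by $1+o(1)$. We gain a factor $\frac12$ as in the Bhattacharyya bound for hypothesis testing (cf. Kailath [6]).

A given sequence of $\ell$ signs with sum $x$ occurs in coordinate $i$ with probability

$$2^{-\ell}(1-\rho^2)^{\ell/2}\Bigl(\frac{1+\rho}{1-\rho}\Bigr)^{x/2}.$$

Summing over the sequences with $x\le1$ and using (3) with $c=1$, we get

$$\mathbf P(X_i\le1)\;\le\;q\,\Bigl(\frac{1+\rho}{1-\rho}\Bigr)^{1/2}\mathbf P(S_\ell\le1)\;\le\;\frac{1+o(1)}{2n}.$$

By the union bound, each mistake is the last with conditional probability at least $\frac12-o(1)$. So $M$ is stochastically dominated by a geometric variable of mean $2+o(1)$. ∎

Finally, both batch algorithms converge with probability one in every dimension when $m\ge3$. The batch sizes of [1] meet this condition for $n\ge2$, and the case $n=1$ is trivial. With a fixed positive probability, all the fresh examples in a batch equal $w^*$. Then every $V_i>0$ and the distance falls. At most $n$ consecutive batches of this kind end the run, so $\mathbf EM<\infty$.
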